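# A Sharp Geiringer-like Theorem for Finite Populations of Rollouts under Non-homologous Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose-** Mitavskiy, Rowe and Cannings proved that schema frequencies in a recombining population of Monte Carlo rollouts approach a product formula. In their theorem the running time tends to infinity first, and then the number $m$ of copies of each rollout does. They left open the frequencies in a finite non-homologous population. This paper determines them, and replaces both limits by explicit bounds.

**Design/Methodology/Approach-** Populations are treated as decompositions of a digraph into trails. We characterize the decompositions reachable by crossover and count them. A cancellation identity for tail exchanges gives estimates both in equilibrium and at finite times.

**Findings-** The limiting frequency of every schema in every finite population has an explicit determinantal formula. For $b$ rollouts copied $m$ times, it differs from the product formula by at most $1/(mb)$, whatever the schema, the heights of the rollouts and the number of similarity classes. The constant $1$ is optimal. Under a natural crossover rule, the error after $t$ steps for a fixed initial sample is $O(1/m+\sqrt{m/t})$ with high probability.

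**Practical implications-** Copying the sample has no effect on limiting action values. For every population they are given exactly by one linear system.

**Originality/value-** The earlier non-homologous theorems for this model are iterated limits without rates. The results here hold at every population size, and the frequency formula extends to recombination over set covers.

## 1. Introduction

Monte Carlo tree search evaluates an action from a sample of simulated plays, called rollouts. When two rollouts pass through states that the agent cannot tell apart, exchanging their continuations gives two more plausible rollouts. Geiringer-like theorems describe the outcome of repeating such exchanges. They originate in population genetics [3], and a version for finite populations was developed in [9].

The main theorem of Mitavskiy, Rowe and Cannings [10, Theorem 40] allows non-homologous exchanges, in which the two states lie at different heights. Let $P_m$ consist of $m$ copies of a population $P$ of $b$ rollouts. Let $\Phi(P_m,h,t)$ be the frequency of a schema $h$ during the first $t$ generations. The theorem says that

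$$\lim_{m\to\infty}\lim_{t\to\infty}\Phi(P_m,h,t)=\Psi(P,h),\tag{1}$$

where $\Psi(P,h)$ is a product of transition frequencies observed in $P$. For homologous populations the outer limit is unnecessary. For other populations, finding the inner limit is stated as an open question in [10, Section 4.2]. Mitavskiy and He [8] generalized the model from partitions of the states to set covers, and algorithms based on (1) appear in [11]. Both papers keep the limit in $m$.

We compute the inner limit for every $P$ and every $m\ge1$, and prove that

$$\Bigl|\lim_{t\to\infty}\Phi(P_m,h,t)-\Psi(P,h)\Bigr|\le\frac1{mb}.$$

In other words, the product formula predicts the equilibrium mean number of rollouts fitting any schema to within one rollout. In particular it is accurate for a large sample that has not been copied at all. We also bound the error at finite $t$.

Several ingredients have precedents. Whittle [15] counted sequences with given transition counts, and our counting step is the classical route to his formula through the BEST theorem [1]. Zaman [16, 17] gave an urn description and a finite de Finetti theorem for a single Markov exchangeable sequence. To use such counts here, one must know which populations crossover can reach. Connectivity theorems for Euler trails, such as Pevzner's [12], permit rearrangements inside one trail, which a single crossover cannot perform. The path swaps of Takemura and Hara [14] take place at equal heights. Transition counts are in fact not the only invariant of crossover, and Theorem 14 identifies the remaining one.

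The closest work on action values is by Grünewälder and Obermayer [4]. They condition the Monte Carlo estimator on transition counts, and recover the maximum likelihood estimator for acyclic processes and for undiscounted processes satisfying a "full information" criterion. Theorem 11 is an identity of this kind for values at the start of a rollout, with no structural assumption. For convergence rates of finite populations recombining over fixed loci, see Caputo and Parisi [2].

## 2. Overview

Section 3 introduces the data attached to a population. Section 4 defines crossover and states the results, and a reader interested only in applying them may stop there. Section 5 describes the reachable populations and proves the equilibrium results. Section 6 treats finite running times and set covers. The outside results we use are the uniformity of the stationary distribution, the BEST and matrix-tree theorems, and the Azuma–Hoeffding inequality. Each is stated where it is needed.

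## 3. The Similarity Relation and the Transition Counts

Fix a set of states with an equivalence relation $\sim$, a set of actions, and a set $\Sigma$ of terminal labels.

**Definition 1.** A *rollout* of *height* $\ell\ge1$ is a sequence $(\alpha,x_1,\dots,x_\ell,f)$ consisting of an action, $\ell$ states and a terminal label. A *population* is an ordered list of $b$ rollouts in which no state is repeated. Terminal labels may be repeated. The *skeleton* of a rollout or population is obtained by replacing each state with its equivalence class.

**Definition 2.** Given a population $P$, let $V$ be the set of classes occurring in it. We regard each class $i\in V$ as a set of states of $P$, and put $d_i=|i|$ and $N=\sum_i d_i$. Let $a_s$ be the class of the first state of the $s$-th rollout. Let $n_{\alpha i}$ be the number of rollouts with action $\alpha$ and first class $i$.

For a state $x$, let $x^+\in V\cup\Sigma$ be the next entry of the skeleton after $x$. For $i,j\in V$ and $w\in V\cup\Sigma$ put

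$$n_{iw}=|\{x\in i: x^+=w\}|,\qquad p_{iw}=\frac{n_{iw}}{d_i},\qquad L_{ij}=d_i\delta_{ij}-n_{ij}.$$

The number $n_{ij}$ is written $\mathrm{Order}(i\downarrow j,P)$ in [10]. The *empirical walk* moves from $i$ to $w$ with probability $p_{iw}$ and stops at a terminal label. A terminal label is accessible from every class, so the walk stops almost surely and $L$ is invertible. Write $G=L^{-1}$. The walk started at $i$ visits $j$ on average $G_{ij}d_j$ times.

**Definition 3.** A nonempty set $W\subseteq V$ is a *pocket* if the states belonging to its classes form one unbroken stretch of one rollout. A class is *confined* if it belongs to a pocket. The *reduction* $P^\circ$ is the same list of rollouts, with every state of a confined class declared to be a class by itself. We call $P$ *reduced* if this changes nothing.

**Example 4.** The population with skeleton

$$(\alpha,1,2,f_1),\qquad(\beta,2,1,f_2)$$

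has no pockets. If the first rollout is changed to $(\alpha,1,3,4,3,3,2,f_1)$, then $\{3,4\}$ is a pocket. The reduction splits class $3$ into three classes.

## 4. Crossover and Statement of the Geiringer-like Theorem for Finite Populations

**Definition 5** ([10]). Let $x\sim y$. If $x$ and $y$ lie in different rollouts, the *one-point crossover* $\chi_{x,y}$ exchanges the tail beginning with $x$ and the tail beginning with $y$. Otherwise it does nothing. The *swap* $\nu_{x,y}$ exchanges just the two states, wherever they lie. Both maps are involutions, and we call both crossovers. The set of populations reachable from $P$ by crossovers is denoted by $[P]$, and $\pi$ is the uniform distribution on it.

The numbers $d_i$, $n_{iw}$, $n_{\alpha i}$ and the classes $a_s$ are constant on $[P]$. A *run* starts at $X_0=P$ and obtains $X_{u+1}=T_u(X_u)$ by applying a random composition $T_u$ of crossovers.

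### 4.1 Schemata and Their Frequencies

**Definition 6.** A *schema* is a word $h=(\alpha,w_1,\dots,w_k)$, where $k\ge1$ and all $w_q\in V$, except that $w_k$ may be a terminal label if $k\ge2$. A rollout *fits* $h$ if its skeleton begins with $h$. Let $F_h(Q)$ be the number of rollouts of $Q$ that fit $h$, and put

$$\Phi(P,h,t)=\frac1{bt}\sum_{u=0}^{t-1}F_h(X_u),\qquad \Phi(P,h)=\frac1b\,\mathbb E_\pi F_h,\qquad \Psi(P,h)=\frac{n_{\alpha w_1}}b\prod_{q=1}^{k-1}p_{w_qw_{q+1}}.$$

These are the Holland–Poli schemata of [10] with the final symbol $\#$ suppressed. We omit the schema fitted by everything, and schemata that mention a class absent from $P$. The quantity $\Psi$ is the product in (1).

Suppose the $T_u$ are independent with a common law that gives positive probability to the identity and to each crossover. Then the run is an irreducible aperiodic Markov chain on $[P]$ with stationary distribution $\pi$ [10, Theorem 22]. Hence $\Phi(P,h,t)\to\Phi(P,h)$ almost surely. More generally, $\mathbb E\,\Phi(P,h,t)\to\Phi(P,h)$ whenever the law of $X_t$ tends to $\pi$, as in [10, Theorem 23]. So $\Phi(P,h)$ is the limiting frequency that we have to find.

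**Definition 7.** The *inflation* $P_m$ contains $m$ copies of each rollout of $P$. Copies of a state are distinct states of the same class.

In [10] the copies of a terminal label also carry an index. Schemata ignore this index and erasing it commutes with crossover, so we drop it. Note that $\Psi(P_m,h)=\Psi(P,h)$. For $m\ge2$ every class occurs in at least two rollouts, so $P_m$ has no pockets and is reduced.

### 4.2 The Statements

For a schema $h$, let $c_{iw}$ be the number of $q<k$ with $(w_q,w_{q+1})=(i,w)$. Put

$$c_i=\sum_w c_{iw},\qquad C_{ij}=c_i\delta_{ij}-c_{ij},\qquad V_h=\{i\in V:c_i<d_i\}.$$

We write $(n)_c=n(n-1)\cdots(n-c+1)$, and $M[V_h]$ for the principal submatrix of $M$ indexed by $V_h$. An empty determinant equals $1$.

A *lift* of $h$ is a schema $h^\circ$ for $P^\circ$ that has $\Psi(P^\circ,h^\circ)>0$ and becomes $h$ when each class of $P^\circ$ is replaced by the class of $P$ containing it.

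**Theorem 8 (The Geiringer-like Theorem for Finite Populations).** *Let $P$ be any population of $b$ rollouts and let $h$ be any schema.*

*(a) Suppose $P$ is reduced. If $c_{iw}>n_{iw}$ for some $i,w$, then $\Phi(P,h)=0$. Otherwise*

$$\Phi(P,h)=\frac{n_{\alpha w_1}}b\cdot\prod_{i,w}(n_{iw})_{c_{iw}}\cdot\frac{\det\bigl((L-C)[V_h]\bigr)\prod_{i\in V_h}(d_i-c_i-1)!}{\det L\,\prod_{i\in V}(d_i-1)!}.\tag{2}$$

*(b) For general $P$, the schema $h$ has at most one lift. If it has none, then $\Phi(P,h)=0$. Otherwise $\Phi(P,h)$ is given by the rule in (a) applied to $P^\circ$ and $h^\circ$.*

*(c) We have $|\Phi(P,h)-\Psi(P,h)|\le1/b$. Consequently, for every $m\ge1$,*

$$|\Phi(P_m,h)-\Psi(P,h)|\le\frac1{mb}.\tag{3}$$

*(d) For each $b$, the supremum of $\Phi(P,h)-\Psi(P,h)$ over all populations of size $b$ and all schemata is $1/b$. The infimum is $-1/b$.*

Letting $m\to\infty$ in (3) recovers (1).

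**Example 9.** For the first population of Example 4 we have $L=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Take $h=(\alpha,1,2)$, so that $\Psi(P,h)=1/4$. Formula (2) gives

$$\Phi(P_m,h)=\frac{3m-1}{6(2m-1)}=\frac14+\frac1{12(2m-1)}.$$

For $m=1$ this can be checked by hand. There are three equally likely skeletons, with first rollouts $(\alpha,1,2,f_1)$, $(\alpha,1,f_2)$ and $(\alpha,1,2,1,f_2)$. Two of their six rollouts fit $h$.

Call $P$ *acyclic* if the pairs $(i,j)$ with $n_{ij}>0$ form no directed cycle, where a loop counts as a cycle. A homologous population, in which each class occurs at only one height, is acyclic. The next statement shows that acyclicity is exactly the condition under which inflation can be dropped from (1).

**Corollary 10.** *If $P$ is acyclic, then $\Phi(P_m,h)=\Psi(P,h)$ for all $m$ and $h$. For any fixed $P$ and $h$ with $\Psi(P,h)>0$,*

$$\Phi(P_m,h)=\Psi(P,h)\Bigl(1+\frac{\kappa(h)}m+O(m^{-2})\Bigr),$$

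*where*

$$\kappa(h)=\sum_i\frac{c_i(c_i+1)}{2d_i}-\sum_{i,w:\,c_{iw}>0}\frac{c_{iw}(c_{iw}-1)}{2n_{iw}}-\operatorname{tr}(GC).$$

*If $P$ is not acyclic, then $\kappa(h)\ne0$ for some such $h$. Thus the order $1/m$ in (3) is attained for every population with a cycle.*

When actions are evaluated, the errors of the individual schemata cancel.

**Theorem 11.** *Let $P$ be any population. Under $\pi$, the expected number of transitions from $i$ to $w$ in the $s$-th rollout is $G_{a_si}\,n_{iw}$. In particular, given payoffs $\mathrm{pay}:\Sigma\to\mathbb R$, the limiting mean payoff of the rollouts that begin with an action $\alpha$ of $P$ is*

$$\frac{\sum_i n_{\alpha i}v_i}{\sum_i n_{\alpha i}},\qquad\text{where}\quad (Lv)_i=\sum_{f\in\Sigma}n_{if}\,\mathrm{pay}(f)\quad(i\in V).$$

*This value is the same for all inflations $P_m$.*

For the finite-time result, a *random pair* $(x,y)$ is drawn by choosing $x$ uniformly from the $N$ states and then $y$ uniformly from the class of $x$. Let $\mu_0$ be the law of $\chi_{x,y}$. A *renaming* is a permutation of the states that preserves every class. Let $\Delta=\max_i|\{w:n_{iw}>0\}|$.

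**Theorem 12.** *Suppose $T_0,T_1,\dots$ are independent and each has law at least $\theta\mu_0$, where $0<\theta\le1$. Let $h=(\alpha,w_1,\dots,w_k)$, $t\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$|\Phi(P,h,t)-\Psi(P,h)|\le\frac{\min\{k,\sqrt{2N}\}}b+\frac N{\theta b}\sqrt{\frac{8\bigl(H+\log(4/\delta)\bigr)}t},\tag{4}$$

*where $H=2N\log N$. If the law of each $T_u$ is invariant under conjugation by renamings, one may take $H=N\log\Delta$.*

## 5. Deriving the Geiringer-like Theorem for Finite Populations

### 5.1 Setting and Notation: Populations as Routings

We associate with $P$ a digraph $D$, in which loops and parallel arcs are allowed. Its vertices are $b$ sources, the classes and the terminal labels. Source $s$ has one arc, leading to $a_s$. Each state $x\in i$ gives an arc, also called $x$, from $i$ to the vertex $x^+$ computed in $P$. Class $i$ then has in-degree and out-degree $d_i$.

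A *trail* is a directed walk with no repeated arc. A *routing* is a partition of all the arcs into $b$ trails, the $s$-th of which runs from source $s$ to a terminal label. Reading the arcs along the trails turns a routing into a population, and $P$ itself is a routing.

The map $\chi_{x,y}$ takes routings to routings. When $x,y\in i$ lie on different trails, we call it a *switch at $i$*. It exchanges the successors of two arcs entering $i$ and changes no other successor. Let $\mathcal O$ be the set of routings reachable from $P$ by switches.

**Lemma 13.** *Let $Q$ be uniform on $\mathcal O$ and let $\tau$ be an independent uniform renaming. Then $\tau Q$ has law $\pi$. In particular, the skeleton has the same law under $\pi$ as under the uniform distribution on $\mathcal O$.*

*Proof.* The swaps generate the group of renamings, and $\tau\chi_{x,y}=\chi_{\tau x,\tau y}\tau$. Hence $[P]$ is the union of the sets $\tau\mathcal O$, and each of them is an orbit of the group generated by the one-point crossovers. These orbits have equal size, partition $[P]$, and are permuted transitively by the renamings. So $\tau Q$ is uniform on $[P]$. Finally, renaming does not change a skeleton. ∎

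### 5.2 Which Routings Can Be Reached

The number of arcs entering a set $W\subseteq V$ from outside equals the number of maximal stretches that any routing spends in $W$. Thus $W$ is a pocket if and only if exactly one arc of $D$ enters it. In every routing, therefore, only one trail visits a given confined class, and no switch is possible there. This is the only obstruction.

**Theorem 14.** *A routing belongs to $\mathcal O$ if and only if every arc whose head is a confined class has the same successor as in $P$. Equivalently, $\mathcal O$ is the set of all routings of the digraph $D^\circ$ of $P^\circ$.*

The proof moves a closed trail from one place to another with the help of a second rollout. The first lemma brings that rollout into position. In both lemmas, $Z$ is a nonempty closed trail of $D$ whose set of classes $U$ is contained in no pocket, and $S$ is a routing of $D-Z$ that visits $U$. Here $D-Z$ is $D$ with the arcs of $Z$ deleted.

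**Lemma 15.** *Some sequence of switches at classes outside $U$, possibly empty, takes $S$ to a routing in which at least two trails visit $U$.*

*Proof.* Call a set of classes *solitary* if exactly one trail visits it in every routing reachable from $S$. Suppose that $U$ is solitary, and choose a maximal solitary set $W\supseteq U$. In the trail of $S$ that visits $W$, let $I$ be the subtrail from the first arc entering $W$ to the last arc leaving $W$.

Consider a reachable routing that contains $I$ as a subtrail. Suppose another trail visited an interior vertex of $I$. A switch there would put the first and last arcs of $I$ on different trails. Both would visit $W$, which is impossible. So no other trail visits an interior vertex of $I$, and every available switch leaves $I$ intact.

By induction, these conclusions hold in every reachable routing. Adding the interior vertices of $I$ to $W$ therefore gives a solitary set. By maximality they already belong to $W$, so exactly one arc of $D-Z$ enters $W$. The arcs of $Z$ have both ends in $W$. Hence $W$ is a pocket containing $U$, contrary to assumption.

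So $U$ is not solitary. Every reachable routing visits $U$, and thus in one of them at least two trails do. A shortest sequence leading to such a routing makes no switch in $U$, since that would already require two trails visiting $U$. ∎

Let $g$ be an arc of $S$ and $z$ an arc of $Z$, with the head of $g$ equal to the tail of $z$. The *splicing* $(g,z)$ is the routing of $D$ obtained from $S$ by inserting, just after $g$, one turn of $Z$ starting with $z$.

**Lemma 16.** *Any two splicings of $Z$ into $S$ are connected by switches.*

*Proof.* First suppose that the insertions are made in different trails. Write these trails as $AA'$ and $BB'$, cut at the insertion points. Write $Z=Z_1Z_2$ so that the two inserted turns are $Z_1Z_2$ and $Z_2Z_1$, where $Z_1$ may be empty. Two switches suffice:

$$(AZ_1Z_2A',\;BB')\longrightarrow(AZ_1B',\;BZ_2A')\longrightarrow(AA',\;BZ_2Z_1B').$$

Next suppose that both insertions are made in one trail, and that a second trail of $S$ visits $U$. Then both splicings are connected to a splicing into the second trail.

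In general, take the sequence of switches from Lemma 15. A switch of $S$ at a class outside $U$ is still available after the splicing $(g,z)$. It also commutes with that splicing, because the two operations change the successors of different arcs. Applying the sequence to both splicings reduces the claim to the cases already treated. ∎

*Proof of Theorem 14.* Necessity was shown above. The two descriptions of $\mathcal O$ are equivalent because splitting a class into single states prescribes exactly the successors used there by $P$.

Let $R'$ be a routing that satisfies the condition. Write each routing as one word of arcs by concatenating its trails in order. Choose $R\in\mathcal O$ having the longest common prefix with $R'$, and suppose that $R\ne R'$.

The source arcs occur in a fixed order, so the common prefix ends with an arc whose head is a class $i$. The word $R$ continues with an arc $e$, and $R'$ continues with an arc $e'\ne e$. Both routings satisfy the condition, so $i$ is not confined.

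The arc $e'$ occurs after $e$ in $R$. If it lies on a later trail, then $\chi_{e,e'}$ lengthens the common prefix, a contradiction.

Otherwise, the arcs of $R$ from $e$ up to but excluding $e'$ form a closed trail $Z$ through $i$. Its classes are contained in no pocket. Deleting it gives a routing $S$ of $D-Z$ whose word begins with the common prefix followed by $e'$. Let $z$ be the first arc of $Z$ to occur in $R'$, and let $g$ be its predecessor in $R'$. Then $g$ is not in $Z$, and it is either $e'$ or an arc after $e'$ in $R'$. So $g$ is outside the common prefix, and in $S$ too it is either $e'$ or a later arc.

The splicing $(g,z)$ therefore begins with the common prefix followed by $e'$. Since $R$ is also a splicing of $Z$ into $S$, Lemma 16 puts the new routing in $\mathcal O$. This contradicts the choice of $R$. ∎

### 5.3 A Counting Lemma and a Cancellation Lemma

We use the following classical facts [1]. Suppose each vertex $v$ of a digraph has equal in-degree and out-degree $\deg v\ge1$, and let $o$ be a vertex. By the BEST theorem, the number of Euler circuits starting with a given arc is $t_o\prod_v(\deg v-1)!$, where $t_o$ counts spanning trees directed towards $o$. Both numbers vanish for a disconnected digraph. By Tutte's matrix-tree theorem, $t_o$ is the determinant of the out-degree Laplacian with row and column $o$ deleted.

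**Lemma 17.** *Consider a digraph made of $b$ sources with one outgoing arc each and no incoming arcs, terminal vertices with no outgoing arcs, and inner vertices $i$ of in-degree and out-degree $d'_i\ge1$. Let $L'$ be its out-degree Laplacian restricted to the inner vertices. The number of routings is*

$$\det L'\,\prod_i(d'_i-1)!.$$

*Moreover, $\det L'$ is the number of ways to choose one outgoing arc at each inner vertex without forming a cycle.*

*Proof.* Merge all sources and terminal vertices into one vertex $o$, which has in-degree and out-degree $b$. An Euler circuit starting with the first source arc amounts to a routing together with an ordering of the other $b-1$ trails. Divide the BEST formula by $(b-1)!$. The choices of arcs in the last assertion are the spanning trees directed towards $o$. ∎

The second lemma uses antisymmetry under an exchange, in the manner of Stein [13]. Fix $h=(\alpha,w_1,\dots,w_k)$ and write

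$$h_q=(\alpha,w_1,\dots,w_q),\qquad F_q=F_{h_q},\qquad \rho_q=p_{w_qw_{q+1}},\qquad \lambda_q=\prod_{r=q+1}^{k-1}\rho_r.$$

For $Q\in[P]$, let $A_{q,x}(Q)$ be $1$ if $x$ is the $q$-th state of a rollout fitting $h_q$, and $0$ otherwise. For $x\sim y$, with successors computed in $Q$, put

$$j(Q;x,y)=\sum_{q=1}^{k-1}\lambda_qA_{q,x}(Q)\bigl(\mathbf 1[x^+=w_{q+1}]-\mathbf 1[y^+=w_{q+1}]\bigr).$$

At most one term is nonzero, so $|j|\le1$. Let $J(Q;x,y)$ equal $j(Q;x,y)$ when $x$ and $y$ lie in different rollouts, and $0$ otherwise. Define

$$\mathrm{Ext}(Q)=\sum_i\frac1{d_i}\sum_{x,y\in i}J(Q;x,y),\qquad \mathrm{Int}(Q)=\sum_i\frac1{d_i}\sum_{x,y\in i}(j-J)(Q;x,y).$$

**Lemma 18.** *For every $Q\in[P]$ and all $x\sim y$,*

$$F_h(Q)-b\,\Psi(P,h)=\mathrm{Ext}(Q)+\mathrm{Int}(Q),\tag{5}$$

$$J(\chi_{x,y}Q;y,x)=-J(Q;x,y),\tag{6}$$

$$-\min\{k,\sqrt{2N}\}\le\mathrm{Int}(Q)\le1.\tag{7}$$

*Furthermore $\mathbb E_\pi\mathrm{Ext}=0$. If $P$ is acyclic, then $\mathrm{Int}$ vanishes identically.*

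*Proof.* The average of $\mathbf 1[y^+=w_{q+1}]$ over $y\in w_q$ is $\rho_q$. So the right side of (5) equals $\sum_q\lambda_q(F_{q+1}-\rho_qF_q)$. Since $\lambda_q\rho_q=\lambda_{q-1}$, this telescopes to $F_k-\lambda_0F_1$. As $F_1=n_{\alpha w_1}$, we obtain (5).

If $x$ and $y$ lie in one rollout, both sides of (6) vanish. Otherwise $\chi_{x,y}$ keeps them in different rollouts, preserves $x^+$ and $y^+$, and places $y$ after the initial segment that preceded $x$. Thus $A_{q,y}(\chi_{x,y}Q)=A_{q,x}(Q)$, and (6) follows. Because $\chi_{x,y}$ preserves $\pi$, the pairs $(x,y)$ and $(y,x)$ make opposite contributions to $\mathbb E_\pi\mathrm{Ext}$.

For (7), write $\mathrm{Int}=\sum_q\lambda_qY_q$ with

$$Y_q=\frac1{d_{w_q}}\sum_y\bigl(\mathbf 1[x(y)^+=w_{q+1}]-\mathbf 1[y^+=w_{q+1}]\bigr).$$

Here $y$ ranges over the states of class $w_q$ that lie in a rollout fitting $h_q$, and $x(y)$ is the $q$-th state of that rollout. A term can be positive only if $y^+\ne w_{q+1}$, and negative only if $y^+=w_{q+1}$. Hence $-\rho_q\le Y_q\le1-\rho_q$, and

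$$\mathrm{Int}\le\sum_q\lambda_q(1-\rho_q)=1-\lambda_0\le1.$$

If $Y_q<0$, then some rollout fits $h_q$ but not $h_{q+1}$. It has height at least $q$, and different values of $q$ give different rollouts. So the number $M$ of negative $Y_q$ satisfies $M<k$ and $M(M+1)/2\le N$. Since $\mathrm{Int}\ge-M$, this completes (7).

In an acyclic population no rollout visits a class twice. Then $x(y)=y$ in every term, and each $Y_q$ is zero. ∎

### 5.4 Deriving Theorem 8, Corollary 10 and Theorem 11

*Proof of Theorem 8(a).* By Lemma 13 and Theorem 14, we may compute with a uniformly random routing of $D$. Fix one of the $n_{\alpha w_1}$ sources with action $\alpha$ and first class $w_1$. There are $\prod_{i,w}(n_{iw})_{c_{iw}}$ ways to choose distinct arcs $x_1,\dots,x_{k-1}$ with $x_q$ leading from $w_q$ to $w_{q+1}$. This number is zero if some $c_{iw}>n_{iw}$.

Given such a choice, form the *residual digraph* by deleting these arcs and redirecting the source arc to $w_k$. Its routings correspond bijectively to the routings of $D$ in which the chosen trail begins with the states $x_1,\dots,x_{k-1}$. Class $i$ now has in-degree and out-degree $d_i-c_i$. The classes outside $V_h$ are isolated and can be discarded, and the Laplacian on the others is $(L-C)[V_h]$. Applying Lemma 17 to the residual digraph and to $D$ gives (2). ∎

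*Proof of Theorem 8(b).* Suppose two lifts first differ at position $q$. Then $w_q$ belongs to a pocket $W$, and both entries are single states. If $q=1$ or $w_{q-1}\notin W$, both must be the first state of the stretch occupied by $W$. If $w_{q-1}\in W$, their common preceding entry is a single state, which has only one successor. In either case the entries agree, a contradiction.

By Theorem 14, $\mathcal O$ is the set of all routings of $D^\circ$. A trail in such a routing fits $h$ exactly when it fits a lift of $h$. Now apply the count from (a) to $D^\circ$. ∎

*Proof of Theorem 8(c).* Put $\phi_q=b\,\Phi(P,h_q)$ and $\psi_q=b\,\Psi(P,h_q)$. Then $\phi_1=\psi_1$ and $\psi_{q+1}=\rho_q\psi_q$. Taking expectations in (5) and using (7) gives $\phi_k\le\psi_k+1$.

It remains to prove $\phi_k\ge\psi_k-1$. We may assume that $\psi_k>1$, so that $\psi_q>1$ for all $q\le k$.

Start one empirical walk from each source of $D$, choosing a uniform outgoing arc at each step. Give each walk the action of its source. The expected number of walks fitting $h_q$ is $\psi_q$. The expected total numbers of visits to the classes are the unique solution of

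$$v_j=|\{s:a_s=j\}|+\sum_iv_ip_{ij}\qquad(j\in V).$$

Counting the arcs entering $j$ shows that $v_j=d_j$ is that solution. Thus the expected total number of traversals of each arc is $1$. This has two consequences.

First, no class in $h$ is confined. If $w_q$ belonged to a pocket, every walk fitting $h_q$ would use the unique arc entering that pocket, and we would have $\psi_q\le1$. So the classes in $h$, and the counts of the transitions in $h$, are the same in $P^\circ$ as in $P$.

Second, fix $q<k$ and put $d=d_{w_q}$. Let $c$ be the number of occurrences of $w_q$ among $w_1,\dots,w_q$. Each walk fitting $h_q$ visits this class at least $c$ times, so

$$c\,\psi_q\le d,\qquad\text{and in particular}\quad c<d.\tag{8}$$

Now take a uniform routing of $D^\circ$. Condition on an event of positive probability which says that a specified trail fits $h_q$ and has specified first $q-1$ states. In the residual digraph, $w_q$ has degree $d-c+1\ge2$. Prescribing the next state deletes one more arc leaving $w_q$. In the formula of Lemma 17, the factor $(d-c)!$ becomes $(d-c-1)!$. The determinant does not increase, since there are fewer choices of outgoing arcs on the same set of inner vertices. Each possible next state therefore has conditional probability at most $1/(d-c)$.

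At most $d(1-\rho_q)$ of these states have a successor other than $w_{q+1}$. Summing over the conditioning events and the trails, and then using (8), we get

$$\phi_q-\phi_{q+1}\le\phi_q\,\frac{d(1-\rho_q)}{d-c}\le\phi_q\,\frac{(1-\rho_q)\psi_q}{\psi_q-1}.$$

This rearranges to

$$\frac{\phi_{q+1}}{\psi_{q+1}-1}\ge\frac{\phi_q}{\psi_q-1}.$$

The ratio exceeds $1$ at $q=1$, so $\phi_k\ge\psi_k-1$. Finally, (3) is the bound just proved, applied to the population $P_m$ of size $mb$. ∎

*Proof of Theorem 8(d).* Take a rollout with skeleton $(\alpha,1,2,1,1,\dots,1,f)$, in which class $1$ occurs $d\ge3$ times. Add $b-1$ rollouts that avoid classes $1$ and $2$. No crossover changes the skeleton of the first rollout. Therefore

$$\Phi-\Psi=\frac1b\Bigl(1-\frac1d\Bigr)\ \text{ for }h=(\alpha,1,2),\qquad \Phi-\Psi=-\frac1b\Bigl(1-\frac2d\Bigr)\ \text{ for }h=(\alpha,1,1).$$

Let $d\to\infty$. ∎

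*Proof of Corollary 10.* If $P$ is acyclic, so is $P_m$, and Lemma 18 gives the first assertion.

Suppose $\Psi(P,h)>0$. For $m>k$ the population $P_m$ is reduced, and $c_i<md_i$ for all $i$. Formula (2) becomes

$$\Phi(P_m,h)=\frac{n_{\alpha w_1}}b\cdot\frac{\prod_{i,w}(mn_{iw})_{c_{iw}}}{\prod_i(md_i-1)_{c_i}}\cdot\det\Bigl(I-\frac1mGC\Bigr).$$

Expanding each factor to first order in $1/m$ gives the stated coefficient $\kappa(h)$.

If $P$ is not acyclic, choose a simple directed cycle of classes. Let $h$ follow a fixed path from a source to the cycle and then go round it $r$ times. Then $\kappa(h)$ is a polynomial in $r$, in which $r^2$ has coefficient

$$\frac12\sum_{(i,j)\text{ on the cycle}}\Bigl(\frac1{d_i}-\frac1{n_{ij}}\Bigr).$$

No term is positive. At least one is negative, because some arc leaves the cycle on the way to a terminal label. So $\kappa(h)\ne0$ for large $r$. ∎

*Proof of Theorem 11.* By Lemma 13 we may use a uniform element of $\mathcal O$. For $x,y\in i$, the involution $\chi_{x,y}$ maps the routings whose $s$-th trail contains $x$ onto those whose $s$-th trail contains $y$. So all arcs leaving $i$ have the same probability $u_i$ of lying on that trail.

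The trail leaves each class as often as it enters it. Taking expectations gives

$$d_ju_j=\mathbf 1[j=a_s]+\sum_iu_in_{ij}\qquad(j\in V).$$

Thus $u_i=G_{a_si}$, which proves the first assertion. The trail makes exactly one transition to a terminal label, so its expected payoff is $\sum_{i,f}G_{a_si}n_{if}\,\mathrm{pay}(f)=v_{a_s}$. Now average over the sources with action $\alpha$. Inflation multiplies all the counts by $m$, which changes neither $v$ nor this average. ∎

## 6. A Further Strengthening: Finite Running Times and Set Covers

### 6.1 Removing the Limit in Time

We use the forward and backward martingale decomposition of Lyons and Zheng [7]. We then pass from a stationary start to a fixed one by a change of measure, as is customary for particle systems [6].

The Azuma–Hoeffding inequality [5] is needed in the following form. Suppose each of $t$ martingale differences lies in an interval of length $2$ determined by the past. Then their sum exceeds $z>0$ in absolute value with probability at most $2e^{-z^2/(2t)}$.

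*Proof of Theorem 12.* Realize $T_u$ from independent data $\omega_u=(\varepsilon_u,(x_u,y_u),T'_u)$. Here $\varepsilon_u$ is Bernoulli with mean $\theta$, and $(x_u,y_u)$ is a random pair. We set $T_u=\chi_{x_u,y_u}$ if $\varepsilon_u=1$. Otherwise $T_u=T'_u$, which is drawn from the normalized remainder of the law of $T_u$.

For the moment let $X_0$ have law $\pi$, independently of these data. Put $K=\mathrm{Ext}/N$. A given ordered pair in class $i$ is drawn with probability $1/(Nd_i)$. So $K(Q)$ is the mean of $J(Q;x,y)$ over a random pair, and also the mean of $J(Q;y,x)$. In particular $|K|\le1$. Define

$$\xi_u=\varepsilon_uJ(X_u;x_u,y_u)-\theta K(X_u),\qquad \xi'_u=\varepsilon_uJ(X_{u+1};y_u,x_u)-\theta K(X_{u+1}).$$

The variables $\xi_0,\dots,\xi_{t-1}$ are martingale differences.

Each $T_u$ is a bijection of $[P]$, so $X_t$ is uniform conditionally on $\omega_0,\dots,\omega_{t-1}$, and hence independent of them. Moreover $X_{u+1}$ is a function of $X_t,\omega_{u+1},\dots,\omega_{t-1}$. It follows that $\xi'_{t-1},\dots,\xi'_0$ are martingale differences when we reveal $X_t,\omega_{t-1},\dots,\omega_0$ in that order.

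Take $z=\sqrt{2t(H+\log(4/\delta))}$, which is at least $1$. Outside an event of probability at most $\delta e^{-H}$, both $|\sum_u\xi_u|$ and $|\sum_u\xi'_u|$ are at most $z$. By (6),

$$\sum_{u<t}(\xi_u+\xi'_u)=-\theta\Bigl(2\sum_{u<t}K(X_u)+K(X_t)-K(X_0)\Bigr).$$

Outside the exceptional event we therefore have

$$\Bigl|\sum_{u<t}K(X_u)\Bigr|\le\frac z\theta+1\le\frac{2z}\theta.$$

Averaging (5) along the run and using (7) now gives (4). So, from a uniform start, (4) fails with probability at most $\delta e^{-H}$.

A routing is determined by a bijection between the incoming and outgoing arcs at each class. With Lemma 13, this gives $|[P]|\le(\prod_id_i!)^2\le N^{2N}$. Conditioning on $X_0=P$ multiplies the failure probability by at most $N^{2N}$. This proves the theorem with $H=2N\log N$.

Suppose finally that the laws are invariant under renamings. Then the skeleton process has the same law from every start $\tau P$, and it is enough to condition on $X_0$ having the skeleton of $P$. Every skeleton occurring in $[P]$ comes from exactly $\prod_id_i!$ populations, so all are equally likely. There are at most $\Delta^N$ of them, since a skeleton is determined by $N$ successive choices of a successor. The conditioning event thus has probability at least $\Delta^{-N}$, and $H=N\log\Delta$ suffices. ∎

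**Corollary 19.** *Fix $P$ and $h$. Starting from $P_m$, draw a random pair at each step and apply $\chi_{x,y}$ or $\nu_{x,y}$ with equal probability. For each $t\ge1$, with probability at least $1-e^{-m}$,*

$$|\Phi(P_m,h,t)-\Psi(P,h)|=O\bigl(1/m+\sqrt{m/t}\bigr),$$

*where the constant depends only on $P$ and $h$. So the iterated limit (1) may be replaced by any joint limit in probability with $m\to\infty$ and $t/m\to\infty$. If instead $t/m\to0$, then $\Phi(P_m,h,t)$ tends to the initial frequency $F_h(P)/b$.*

*Proof.* Apply Theorem 12 to $P_m$, which has $mb$ rollouts and $mN$ states. Take $\theta=1/2$, $\delta=e^{-m}$ and $H=mN\log\Delta$. For the last assertion, one step changes the skeletons of at most two rollouts, so $|\Phi(P_m,h,t)-F_h(P)/b|\le t/(mb)$. ∎

### 6.2 Recombination over Set Covers

In the model of [8], similarity is described by a family of sets covering the states. The crossovers $\chi_{x,y}$ and $\nu_{x,y}$ are permitted when some member of the family contains both $x$ and $y$. We restrict the members to the states of $P$, discard the empty ones, and take as classes the blocks of the equivalence relation generated by the permitted pairs.

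A *cover schema* specifies an action, members $O_1,\dots,O_r$ that must contain the first $r$ states, and possibly a terminal label immediately after them. Let $w_q$ be the class containing $O_q$. Let $h$ be the schema obtained by replacing each $O_q$ with $w_q$.

**Corollary 20.** *The limiting frequency of a cover schema is $\eta\,\Phi(P,h)$. Here $\eta$ is the probability that states drawn uniformly without replacement from $w_1,\dots,w_r$ lie in $O_1,\dots,O_r$ respectively, with $\eta=0$ if such a draw is impossible. Moreover,*

$$\Bigl|\eta\,\Phi(P,h)-\Psi(P,h)\prod_{q=1}^r\frac{|O_q|}{d_{w_q}}\Bigr|\le\frac{r+1}{2b}.$$

*Proof.* The permitted pairs form a connected graph on each class, so the permitted swaps generate all renamings. Conjugating the permitted one-point crossovers by renamings gives all the others. The reachable set is therefore $[P]$, and the stationary distribution is again uniform [8, Theorem 3.1]. By Lemma 13, given the skeleton, the states of each class fill its positions uniformly. This proves the first assertion.

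Let $\hat\eta=\prod_q|O_q|/d_{w_q}$, and let $r_i$ be the number of $q\le r$ with $w_q=i$. If $\Phi(P,h)>0$, the draw without replacement is possible. It is the draw with replacement conditioned on having no repetition, so $|\eta-\hat\eta|\le\sum_i\binom{r_i}2/d_i$. A rollout fitting $h$ uses at least $r_i$ states of class $i$, so $r_i\,b\,\Phi(P,h)\le d_i$. Hence

$$\Phi(P,h)\,|\eta-\hat\eta|\le\sum_{i:\,r_i\ge1}\frac{r_i-1}{2b}\le\frac{r-1}{2b}.$$

This also holds when $\Phi(P,h)=0$. Adding $\hat\eta\,|\Phi(P,h)-\Psi(P,h)|\le1/b$ completes the proof. ∎

## 7. Conclusions and Further Work

Theorem 8 answers the finite-population question raised in [10]. Crossover reaches every routing that respects the pockets of the sample, and the resulting schema frequencies are given by (2). The product formula is always correct to within one rollout. It is exact for acyclic populations, and the action values it predicts are exact for all populations.

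Theorem 12 controls time averages of schema frequencies, and it assumes that the crossovers at different times are chosen independently. It does not bound the mixing time of the whole population. That problem, and finite-time bounds for crossover rules that depend on the history of the run, are not settled here.

## References

[1] van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin*, **28**: 203–217.

[2] Caputo, P. and Parisi, D. (2022). Nonlinear recombinations and generalized random transpositions. arXiv:2207.04775.

[3] Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, **15**: 25–57.

[4] Grünewälder, S. and Obermayer, K. (2009). The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.

[5] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**: 13–30.

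[6] Kipnis, C. and Landim, C. (1999). *Scaling Limits of Interacting Particle Systems*. Springer.

[7] Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**: 249–271.

[8] Mitavskiy, B. and He, J. (2013). A further generalization of the finite-population Geiringer-like theorem for POMDPs to allow recombination over arbitrary set covers. arXiv:1305.2498.

[9] Mitavskiy, B. and Rowe, J. (2006). An extension of Geiringer's theorem for a wide class of evolutionary search algorithms. *Evolutionary Computation*, **14**(1): 87–118.

[10] Mitavskiy, B., Rowe, J. and Cannings, C. (2011). A version of Geiringer-like theorem for decision making in the environments with randomness and incomplete information. arXiv:1110.4657.

[11] Mitavskiy, B., Tuci, E., Cannings, C., Rowe, J. and He, J. (2013). Geiringer theorems: from population genetics to computational intelligence, memory evolutive systems and Hebbian learning. arXiv:1305.2504.

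[12] Pevzner, P. (1995). DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica*, **13**: 77–105.

[13] Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

[14] Takemura, A. and Hara, H. (2010). Markov chain Monte Carlo test of toric homogeneous Markov chains. arXiv:1004.3599.

[15] Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B*, **17**: 235–242.

[16] Zaman, A. (1984). Urn models for Markov exchangeability. *Annals of Probability*, **12**: 223–229.

[17] Zaman, A. (1986). A finite form of de Finetti's theorem for stationary Markov exchangeability. *Annals of Probability*, **14**: 1418–1427.
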